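\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Universal Homogeneous Neural Networks of Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homogeneous artificial neural network (ANN) projects its input along a linear dilation onto the unit sphere of a homogeneous norm and then applies one hidden layer. Polyakov proved that such networks approximate all continuous homogeneous functions if the width is allowed to grow. This paper shows that the width need not grow. For every linear dilation in $\R^n$, a locally Lipschitz homogeneous norm is constructed for which a fixed number of neurons, with a fixed smooth sigmoidal activation, approximates every such function to every accuracy. If the generator of the dilation has real spectrum, $2\cdot 27^{n-1}$ neurons suffice. Fewer than $n$ never do. The norm can be uniformly as close as desired to a canonical one. In contrast, for $n\geq 3$ and any norm that is $C^\infty$ on some open set, the error can decay arbitrarily slowly with the width, whatever the continuous activation.
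\end{abstract}

\section{Introduction}

\subsection{State of the art}
Let $\dn(s)=e^{sG}$ be a linear dilation in $\R^n$ and let $\|\cdot\|_{\dn}$ be any $\dn$-homogeneous norm. Polyakov \cite{Pol23} introduced the homogeneous ANN
\begin{equation}\label{eq:hann}
x\mapsto \|x\|_{\dn}^{\nu}\,C\sigma\big(A\,\dn(-\ln\|x\|_{\dn})x+b\big),
\qquad A\in\R^{N\times n},\ b\in\R^N,\ C\in\R^{1\times N}.
\end{equation}
His Theorem 3, deduced from \cite{LLPS}, states that for a continuous non-polynomial $\sigma$ every continuous $\dn$-homogeneous function of degree $\nu$ is approximated by \eqref{eq:hann} within $\epsilon\|x\|_{\dn}^{\nu}$ on all of $\R^n\setminus\{\zero\}$. The width $N$ depends on the function and on $\epsilon$. The size of the network is also unrestricted in the universality theorems for the standard dilation in \cite{BHK,Liu}.

For a conventional ANN with one hidden layer this dependence cannot be removed. Sums of $N$ ridge functions $g_i(a_i^\top x)$ are not dense on a cube of dimension at least two, even with free profiles and directions \cite{LP}; see \cite{Mai} for rates and \cite[Proposition 3.3]{CWW} for a recent version. The known universal networks of fixed size in several variables use at least two hidden layers \cite{MP,Ism20,Yar,CWW}. Many of them rest on Kolmogorov's superposition theorem \cite{Kol}, which uses $2m+1$ nonlinear inner functions on an $m$-dimensional cube. These functions can be Lipschitz \cite{Fri}. They also serve as input features for the narrow networks of unbounded depth in \cite{Ism26}.

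The architecture \eqref{eq:hann} is covered by neither group of results. Its hidden layer acts on a hypersurface, which need not contain a flat piece. On the other hand, its inner functions are linear, and the only design freedom is one scalar function, the norm. In \cite{Pol23} the choice of the norm is a matter of computational convenience. We show that it decides whether a fixed width is enough. We are not aware of an earlier fixed-width universality theorem for \eqref{eq:hann} with $n\ge3$.

\subsection{Basic idea of fixed-width approximation}
Let $q$ be an affine function and let $u_1,\dots,u_k$ be sinusoidal waves in fixed directions $a_1,\dots,a_k$. The expression
\begin{equation}\label{eq:Q}
Q=\frac{1-\prod_{j=1}^k(1-qu_j)}{q}
=\sum_{\emptyset\neq J\subset\{1,\dots,k\}}(-q)^{|J|-1}\prod_{j\in J}u_j
\end{equation}
is a sum of boundedly many waves with polynomial coefficients of bounded degree. It equals $1/q$ as soon as \emph{one} of the $u_j$ equals $1/q$, whatever the values of the others.

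We corrugate the unit sphere into small flat facets, each normal to some $a_j$. On such a facet $u_j$ is constant. At a high frequency, a slight shift of the facet sets this constant to the local value of $1/q$. Then $Q\approx1/q$ on the whole corrugated sphere. Repeating the corrugation at finer scales gives one sphere that serves a whole family of functions $q$, whose reciprocals span a dense subspace. All the approximants lie in one linear space, so adding them costs no extra neurons. Every corrugation must remain transversal to the orbits of the dilation, uniformly, so that the limit is still the sphere of a homogeneous norm.

Several ingredients are classical. Formula \eqref{eq:Q} is the Lagrange interpolant of $q\mapsto1/q$ at the nodes $1/u_j$. The corrugation is a pyramid construction from the theory of differential inclusions \cite{DM}. Treating countably many targets by ever smaller perturbations follows the category proof of Kolmogorov's theorem \cite{Kah}. Values are stored in phases of a sinusoid, for another purpose, in \cite{Yar}. The activation function is of the type introduced in \cite{MP}.

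\subsection{Contributions}
The paper contains a construction and two lower bounds.
\begin{itemize}
\item For every linear dilation there is a homogeneous norm, locally Lipschitz away from the origin, for which the homogeneous universal approximation theorem holds with $N$ \emph{independent of the function, its degree and the accuracy} (Theorem \ref{thm:main}). For all generators with real spectrum, in particular for all weighted dilations, $N\leq 2\cdot27^{n-1}$.
\item No homogeneous norm allows $N<n$ (Proposition \ref{prop:n}).
\item If $n\geq3$ and the norm is $C^\infty$ on some open set, then no bound on $N$ in terms of $\epsilon$ holds for all functions (Theorem \ref{thm:smooth}). This applies to the canonical norms induced by weighted Euclidean norms, of which the norms in Theorem \ref{thm:main} are arbitrarily small uniform perturbations.
\end{itemize}

\subsection{Structure of the paper}
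Section 2 reduces the problem to approximation by ridge sums on the homogeneous sphere. The norm is constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 gives examples.

\subsection{Notation}
$|\cdot|$ is the Euclidean norm and $\|G\|$ is the induced matrix norm; $\mathbb S$ is the Euclidean unit sphere; $B(x,r)$ is an open ball and $\bar B(x,r)$ is its closure; $\conv V$ is the convex hull of $V$ and $\cone V$ is the set of its nonnegative linear combinations; $\ii^2=-1$; the subscript in $C_c$ and $C_c^\infty$ means compact support; $\sigma$ acts on vectors componentwise.

\section{Homogeneous Norms and Ridge Sums}

\subsection{The approximation error}
We use the terminology of \cite{Pol23} and assume $n\geq2$. A \emph{linear dilation} is a group $\dn(s)=e^{sG}$, $s\in\R$, where all eigenvalues of $G\in\R^{n\times n}$ have positive real parts. A \emph{$\dn$-homogeneous norm} is a continuous function on $\R^n$, positive away from $\zero$, such that $\|\pm\dn(s)x\|_{\dn}=e^s\|x\|_{\dn}$. No triangle inequality is required. Its sphere $S_{\dn}=\{x:\|x\|_{\dn}=1\}$ is compact and meets every nonzero orbit once. The \emph{canonical} norm induced by a weighted Euclidean norm is the one whose sphere is the corresponding ellipsoid.

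Let $\mathcal H_\nu$ be the set of $h\in C(\R^n\setminus\{\zero\},\R)$ with $h(\dn(s)x)=e^{\nu s}h(x)$. Restriction to $S_{\dn}$ is a bijection from $\mathcal H_\nu$ onto $C(S_{\dn})$. The network \eqref{eq:hann} belongs to $\mathcal H_\nu$, so it is within $\epsilon\|x\|_{\dn}^{\nu}$ of $h$ everywhere if and only if it is within $\epsilon$ on $S_{\dn}$. The best accuracy at width $N$ is therefore
\[
E_N(h)=\inf_{A,b,C}\ \max_{x\in S_{\dn}}|h(x)-C\sigma(Ax+b)|.
\]
A linear change of coordinates preserves homogeneous norms, networks and their widths. We may thus choose coordinates freely.

\subsection{Ridge sums}
Put
\[
\mathcal R_N=\Big\{x\mapsto\sum_{i=1}^Ng_i(a_i^\top x):\ a_i\in\R^n,\ g_i\in C(\R,\R)\Big\}.
\]
For continuous $\sigma$, a network $C\sigma(Ax+b)$ of width $N$ belongs to $\mathcal R_N$. The following converse is a variant of the construction of Maiorov and Pinkus \cite{MP}.

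\begin{lemma}\label{lem:sigma}
There is a strictly increasing $\sigma\in C^\infty(\R)$, with limits $0$ and $1$ at $\mp\infty$, such that on every compact subset of $\R^n$ each element of $\mathcal R_N$ is a uniform limit of networks $C\sigma(Ax+b)$ of width $N+2$.
\end{lemma}
\begin{proof}
List the polynomials with rational coefficients as $P_1=0,P_2,\dots$. Choose $c_m>0$ so that $c_m|P_m|$ and $c_m|P_m'|$ are less than $2^{-m-3}$ on $[-1,1]$, and set
\[
\sigma(3m+t)=1-2^{-m}+2^{-m-3}t+c_mP_m(t),\qquad |t|\leq1,\quad m\geq1.
\]
These pieces have positive derivatives, and their ranges are disjoint subintervals of $(0,1)$ in increasing order. Hence they can be joined into a function with the stated regularity and limits.

Given a ridge sum, rescale its directions so that $|a_i^\top x|\leq1$ on the compact set, and approximate each profile by some $P_m$. The function $P_m(a_i^\top x)$ is $c_m^{-1}\sigma(3m+a_i^\top x)$ plus an affine function. The sum of these affine functions equals $c\,\sigma(3+a^\top x)+c'\sigma(3)$ for suitable $c,c'$ and a small vector $a$.
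\end{proof}

The next lemma is the standard device of letting directions coalesce (compare \cite{LLPS}). What matters here is that the number of directions does not depend on the number of summands.

\begin{lemma}\label{lem:confl}
Let $a\in\R^n\setminus\{\zero\}$ and $M=\binom{n-1+m}{n-1}$. Every finite sum $\sum_lP_l(x)g_l(a^\top x)$, with real polynomials $P_l$ of degree at most $m$ and $g_l\in C(\R,\R)$, is a uniform limit of elements of $\mathcal R_M$ on any compact set.
\end{lemma}
\begin{proof}
Take linear coordinates $(t,y)\in\R\times\R^{n-1}$ with $t=a^\top x$. The sum takes the form $\sum_{|\beta|\leq m}y^\beta g_\beta(t)$, and by the Weierstrass theorem we may assume that the $g_\beta$ are polynomials. Let $H_\beta$ be a polynomial whose derivative of order $|\beta|$ is $g_\beta$. The $M$ monomials $z^\alpha$, $|\alpha|\leq m$, are linearly independent on $\R^{n-1}$. So there are points $z_1,\dots,z_M$ and numbers $c_{\beta i}$ with $\sum_ic_{\beta i}z_i^\alpha=\beta!\,\delta_{\alpha\beta}$ for $|\alpha|,|\beta|\leq m$. By Taylor's formula, as $\eta\to0$,
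\[
\sum_{i=1}^M\Big(\sum_{|\beta|\leq m}\eta^{-|\beta|}c_{\beta i}H_\beta\Big)(t+\eta z_i^\top y)
=\sum_{|\beta|\leq m}y^\beta g_\beta(t)+O(\eta)
\]
uniformly on compact sets. The left-hand side belongs to $\mathcal R_M$.
\end{proof}

\section{Homogeneous ANNs of Fixed Width}

\subsection{Admissible surfaces}
All surfaces below lie in the shell $\Omega=\{x:1/2\leq|x|\leq2\}$. For a function $\varphi$ write $Z(\varphi)=\{x\in\Omega:\varphi(x)=0\}$. Given pairwise non-parallel unit vectors $a_1,\dots,a_k$ and a number $\kappa>0$, put
\[
V=\{\pm a_1,\dots,\pm a_k\},\qquad \Gamma(x)=\cone\{v\in V:\ v^\top Gx>\kappa\}.
\]
Thus $\Gamma(x)$ is a closed convex cone, generated by the normals of those facets that the orbit through $x$ crosses transversally and outwards.

\begin{definition}
An even function $\varphi$, of class $C^\infty$ near $\Omega$, is admissible if it is negative on $|x|=1/2$, positive on $|x|=2$, and $\nabla\varphi(x)\in\interior\Gamma(x)$ for all $x\in\Omega$.
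\end{definition}

Every $\xi\in\Gamma(x)$ satisfies $\xi^\top Gx\geq\kappa|\xi|$. In particular $\zero\notin\interior\Gamma(x)$, and for admissible $\varphi$
\begin{equation}\label{eq:trans}
\nabla\varphi(x)^\top Gx\geq\kappa|\nabla\varphi(x)|>0,\qquad x\in\Omega.
\end{equation}

\begin{lemma}\label{lem:dirs}
The coordinates in $\R^n$, the vectors $a_1,\dots,a_k$ and the number $\kappa$ can be chosen so that $\varphi_0(x)=|x|^2-1$ is admissible. If $G$ has real spectrum, one can take $k=2n-1$.
\end{lemma}
\begin{proof}
It suffices to arrange that
\begin{equation}\label{eq:star}
x\in\interior\cone\{v\in V:\ v^\top Gx>0\},\qquad x\in\Omega.
\end{equation}
Indeed, the finitely many vectors that appear in \eqref{eq:star} at a point $x_0$ satisfy $v^\top G'x>\kappa(x_0)$ for some $\kappa(x_0)>0$ and all $(x,G')$ near $(x_0,G)$, and their cone contains a neighborhood of $x_0$. Compactness of $\Omega$ gives a common $\kappa$. The same $V$ and $\kappa$ then work for all generators $G'$ close enough to $G$.

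For a general $G$, Lyapunov's theorem gives coordinates in which $x^\top Gx>0$ for $x\neq\zero$. Each $x_0\in\Omega$ is then an interior point of a simplex contained in the half-space $\{v:v^\top Gx_0>0\}$. The normalized vertices of this simplex give \eqref{eq:star} near $x_0$. Take a finite cover of $\Omega$ and collect the directions.

Suppose that the spectrum is real, and let $\Lambda$ be the diagonal matrix of the eigenvalues. After rescaling a Jordan basis, $G$ is as close to $\Lambda$ as we wish. By the first paragraph, it is enough to prove \eqref{eq:star} for $\Lambda$. Take $2n-1$ vectors $\tilde b_j$, any $n$ of which are linearly independent. Put $T=\sum_j\tilde b_j\tilde b_j^\top$ and $b_j=\Lambda^{-1/2}T^{-1/2}\tilde b_j$. Then $\sum_jb_jb_j^\top=\Lambda^{-1}$, so
\[
x=\sum_{j=1}^{2n-1}(b_j^\top\Lambda x)\,b_j .
\]
For $x\neq\zero$ at most $n-1$ coefficients vanish. Hence $x$ is a combination, with strictly positive coefficients, of at least $n$ of the vectors $\sign(b_j^\top\Lambda x)b_j$. These span $\R^n$, so $x$ is interior to their cone. Take $a_j=b_j/|b_j|$.
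\end{proof}

These data are fixed for the rest of the section. By \eqref{eq:trans} for $\varphi_0$, the function $s\mapsto|\dn(s)x|$ has positive derivative for $x\ne\zero$. So $(s,y)\mapsto\dn(s)y$ is a diffeomorphism from $\R\times\mathbb S$ onto $\R^n\setminus\{\zero\}$. Any even Lipschitz function $\tau:\mathbb S\to\R$ therefore defines a homogeneous norm by
\begin{equation}\label{eq:norm}
\|\zero\|_{\dn}=0,\qquad \|\dn(s)y\|_{\dn}=e^{s-\tau(y)},\quad s\in\R,\ y\in\mathbb S .
\end{equation}
This norm is locally Lipschitz on $\R^n\setminus\{\zero\}$, and its sphere is $\{\dn(\tau(y))y:y\in\mathbb S\}$. The choice $\tau=0$ gives the canonical norm, which we denote by $\|\cdot\|_{\dn,0}$.

\begin{lemma}\label{lem:graph}
For admissible $\varphi$ there is an even function $\tau_\varphi:\mathbb S\to\R$ with $Z(\varphi)=\{\dn(\tau_\varphi(y))y:y\in\mathbb S\}$. Its supremum norm and Lipschitz constant are bounded in terms of $G$ and $\kappa$ only.
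\end{lemma}
\begin{proof}
For $y\in\mathbb S$, the set $\{s:\dn(s)y\in\Omega\}$ is an interval contained in $[-s_0,s_0]$, where $s_0$ depends only on $G$. By \eqref{eq:trans}, $\varphi(\dn(s)y)$ increases strictly on this interval from a negative to a positive value. Let $\tau_\varphi(y)$ be its zero. The function $\tau_\varphi$ is even, and it is smooth by the implicit function theorem. For a tangent vector $z$ to $\mathbb S$ at $y$ and $x=\dn(\tau_\varphi(y))y$, implicit differentiation gives
\[
|\partial_z\tau_\varphi(y)|=\frac{|\nabla\varphi(x)^\top\dn(\tau_\varphi(y))z|}{\nabla\varphi(x)^\top Gx}\leq\kappa^{-1}e^{s_0\|G\|}|z|. \qedhere
\]
\end{proof}

\subsection{One corrugation}
For nonempty $J\subset\{1,\dots,k\}$ put $a_J=\sum_{j\in J}a_j$. Let $\mathcal L$ be the complex linear span of the functions
\[
P(x)\,g(a_J^\top x),\qquad J\neq\emptyset,\quad P\text{ a polynomial of degree at most }k-1,\quad g\in C(\R,\R).
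\]
Taking $g=1$ shows that $\mathcal L$ contains these polynomials themselves, so any $J$ with $a_J=\zero$ may be omitted. For $w\in\R^n$ put $q_w(x)=1+\ii w^\top x$. Note that $|q_w|\geq1$.

\begin{lemma}\label{lem:step}
Let $\varphi$ be admissible, let $O\supset Z(\varphi)$ be open, and let $w\in\R^n$, $\epsilon>0$. Then there are an admissible $\tilde\varphi$ and $Q\in\mathcal L$ such that
\[
Z(\tilde\varphi)\subset O':=\{x\in O:\ |Q(x)-1/q_w(x)|<\epsilon\}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the slopes.} We claim that there are $\kappa'>\kappa$, $r>0$ and $K\geq1$ such that the sets
\[
W(p)=\{Kv,\ K^{-1}v:\ v\in V,\ v^\top Gp>\kappa'\}
\]
satisfy
\begin{equation}\label{eq:ball}
\bar B(\nabla\varphi(p),r)\subset\conv W(p),\qquad p\in\Omega .
\end{equation}
Fix $p_0\in\Omega$. The generators $v$ of $\Gamma(p_0)$ satisfy $v^\top Gp>\kappa'$ for some $\kappa'>\kappa$ and all $p$ near $p_0$. Some ball $\bar B(\nabla\varphi(p_0),2r)$ lies in $\Gamma(p_0)\setminus\{\zero\}$. If $\xi=\sum c_vv$, $c_v\geq0$, belongs to this ball, then $|\xi|\leq\sum c_v\leq\kappa^{-1}\xi^\top Gp_0$. For large $K$ all these sums lie in $[K^{-1},K]$, and then $\xi$ is a convex combination of the vectors $K^{\pm1}v$. This proves \eqref{eq:ball} near $p_0$. The inclusion survives when $\kappa'$ and $r$ decrease and $K$ increases, so the claim follows by compactness.

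From \eqref{eq:ball} we get $|\nabla\varphi(p)|+r\leq K$ and
\[
-K|z|\leq\min_{\xi\in W(p)}\xi^\top z\leq\nabla\varphi(p)^\top z-r|z|,\qquad z\in\R^n .
\]
Choose $\delta>0$ so small that
\begin{equation}\label{eq:delta}
\delta\|G\|<\kappa'-\kappa,\qquad \delta|w|(2+2|w|)^{k-1}<\epsilon,
\end{equation}
and that $|\varphi(x)-\varphi(p)-\nabla\varphi(p)^\top(x-p)|\leq\frac r2|x-p|$ whenever $p\in\Omega$ and $|x-p|<\delta$. For such $p$ and $x$ we have $W(p)\subset\Gamma(x)$ and
\begin{equation}\label{eq:pyr}
-2K|x-p|\ \leq\ \varphi(p)+\min_{\xi\in W(p)}\xi^\top(x-p)-\varphi(x)\ \leq\ -\tfrac r2|x-p| .
\end{equation}

\emph{Step 2: the phases.} Let $0<\eta\leq r\delta/(32K)$ be so small that $3K\eta<|\varphi|$ on the compact set $(\Omega\setminus O)\cup\partial\Omega$. Take a finite set $X=-X\subset\Omega$ such that $U=\bigcup_{p\in X}B(p,\eta)$ contains $\Omega$. Define
\[
u_j(x)=\tfrac12\big(1+e^{2\pi\ii\,a_j^\top x/\eta}\big),\qquad j=1,\dots,k .
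\]
For $p\in X$ and $\xi\in W(p)$ consider the affine function
\[
\ell_{p,\xi}(x)=\varphi(p)+\xi^\top(x-p)+e_{p,\xi},\qquad 0\leq e_{p,\xi}\leq K\eta .
\]
Here $\xi=ca_j$ for a unique $j$, with $0<|c|\leq K$. The function $a_j^\top x$ is constant on the hyperplane $\ell_{p,\xi}=0$. As $e_{p,\xi}$ runs over $[0,K\eta]$, this constant runs over an interval of length at least $\eta$. So we can choose $e_{p,\xi}$ such that, on the hyperplane $\ell_{p,\xi}=0$,
\begin{equation}\label{eq:phase}
e^{2\pi\ii\,a_j^\top x/\eta}=\frac{1-\ii w^\top p}{1+\ii w^\top p},
\qquad\text{that is,}\qquad u_j(x)=\frac1{q_w(p)} .
\end{equation}
We have $W(-p)=-W(p)$, and replacing $(x,p)$ by $(-x,-p)$ conjugates both sides of \eqref{eq:phase}. Hence we may take $e_{-p,-\xi}=e_{p,\xi}$, so that $\ell_{-p,-\xi}(x)=\ell_{p,\xi}(-x)$.

\emph{Step 3: the corrugated surface.} Define the even function
\[
\psi(x)=\max_{p\in X,\ |x-p|<\delta}\ \ \min_{\xi\in W(p)}\ell_{p,\xi}(x),\qquad x\in U .
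\]
Applying \eqref{eq:pyr} to a point $p$ with $|x-p|<\eta$ gives $\psi(x)\geq\varphi(x)-3K\eta$. Also by \eqref{eq:pyr}, the term with index $p$ is at most $\varphi(x)+K\eta-\frac r2|x-p|$. Consequently $|\psi-\varphi|\leq3K\eta$, and every maximizing $p$ satisfies $|x-p|\leq8K\eta/r\leq\delta/4$.

It follows that on $U\cap B(x_0,\delta/4)$, for any $x_0\in U$, the maximum may be taken over the fixed set $X\cap B(x_0,\delta/2)$. Thus $\psi$ is continuous and piecewise affine, and
\begin{equation}\label{eq:gradpsi}
\nabla\psi(x)\in\Gamma(x_0)\quad\text{for almost all }x\in U\cap B(x_0,\delta/4).
\end{equation}
By the choice of $\eta$, we have $Z(\psi)\subset O$, and $\psi$ has the sign of $\varphi$ on $\partial\Omega$.

\emph{Step 4: the approximant.} Define $Q$ by \eqref{eq:Q} with $q=q_w$. Since
\[
\prod_{j\in J}u_j(x)=2^{-|J|}\Big(1+\sum_{\emptyset\neq I\subset J}e^{2\pi\ii\,a_I^\top x/\eta}\Big),
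\]
we have $Q\in\mathcal L$. Let $x\in Z(\psi)$. Then $\ell_{p,\xi}(x)=0$ for some $p\in X$ with $|x-p|<\delta$ and some $\xi\in W(p)$. For the corresponding index $j$, \eqref{eq:phase} gives
\[
|1-q_w(x)u_j(x)|=\frac{|q_w(p)-q_w(x)|}{|q_w(p)|}\leq\delta|w| .
\]
Each of the other $k-1$ factors of the product in \eqref{eq:Q} has modulus at most $1+|q_w(x)|\leq2+2|w|$. By \eqref{eq:delta},
\[
|Q(x)-1/q_w(x)|\leq\prod_{l=1}^k|1-q_w(x)u_l(x)|<\epsilon .
\]
So $Z(\psi)$ is contained in the open set $O'$.

\emph{Step 5: smoothing.} Let $\psi_\theta$ be the convolution of $\psi$ with a smooth even probability density supported in $B(\zero,\theta)$, and put $\tilde\varphi=\psi_\theta+\theta\varphi$. For small $\theta>0$ this function is even and smooth near $\Omega$. By \eqref{eq:gradpsi}, $\nabla\psi_\theta(x)\in\Gamma(x)$ on $\Omega$, so
\[
\nabla\tilde\varphi(x)\in\Gamma(x)+\interior\Gamma(x)\subset\interior\Gamma(x).
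\]
As $\theta\to0$, $\tilde\varphi\to\psi$ uniformly on $\Omega$, and $\psi$ has no zero on the compact set $(\Omega\setminus O')\cup\partial\Omega$. Hence, for small $\theta$, the function $\tilde\varphi$ is admissible and $Z(\tilde\varphi)\subset O'$.
\end{proof}

The new function is admissible for the same directions and the same $\kappa$. Therefore the lemma can be iterated indefinitely without changing $\mathcal L$ or the bounds in Lemma \ref{lem:graph}.

\subsection{Fixed-width universal approximation theorem}

\begin{theorem}\label{thm:main}
Let $\sigma$ be the activation function of Lemma \ref{lem:sigma}. Let $\dn$ be a linear dilation in $\R^n$, let $k$ be given by Lemma \ref{lem:dirs}, and put
\begin{equation}\label{eq:N}
N=(2^k-1)\binom{n+k-2}{n-1}+2 .
\end{equation}
For every $\mu>0$ there is a $\dn$-homogeneous norm $\|\cdot\|_{\dn}$, locally Lipschitz on $\R^n\setminus\{\zero\}$, with the following properties.
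\begin{itemize}
\item[1)] For every $\nu\in\R$, $h\in\mathcal H_\nu$ and $\epsilon>0$ there are $A\in\R^{N\times n}$, $b\in\R^N$ and $C\in\R^{1\times N}$ such that
\[
\Big|h(x)-\|x\|_{\dn}^{\nu}\,C\sigma\big(A\,\dn(-\ln\|x\|_{\dn})x+b\big)\Big|\leq\epsilon\|x\|_{\dn}^{\nu},\qquad\forall x\neq\zero .
\]
\item[2)] $e^{-\mu}\|x\|_{\dn,0}\leq\|x\|_{\dn}\leq e^{\mu}\|x\|_{\dn,0}$ for all $x\in\R^n$.
\end{itemize}
If the generator has real spectrum, one can take $k=2n-1$, and then $N\leq2\cdot27^{n-1}$.
\end{theorem}
\begin{proof}
Let $w_1,w_2,\dots$ be a sequence in which every rational vector occurs infinitely often. Start from $\varphi_0$ and the neighborhood $O_0=\{\dn(s)y:|s|<\mu,\ y\in\mathbb S\}$ of $Z(\varphi_0)=\mathbb S$. Lemma \ref{lem:step} yields, by induction, admissible functions $\varphi_m$, functions $Q_m\in\mathcal L$ and open sets $O_m$ such that
\[
Z(\varphi_m)\subset O_m,\qquad\overline{O_m}\subset O_{m-1},\qquad|Q_m-1/q_{w_m}|<1/m\ \text{ on }O_m .
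\]
By Lemma \ref{lem:graph} and the Arzel\`a--Ascoli theorem, a subsequence of $(\tau_{\varphi_m})$ converges uniformly to an even Lipschitz function $\tau$. Define $\|\cdot\|_{\dn}$ by \eqref{eq:norm}. Since $Z(\varphi_l)\subset O_{m+1}$ for all $l>m$, we have $S_{\dn}\subset\overline{O_{m+1}}\subset O_m$ for every $m\geq0$. The case $m=0$ gives 2).

The closure of $\mathcal L$ in $C(S_{\dn},\mathbb C)$ thus contains $1/q_w$ for all rational $w$, and hence for all $w\in\R^n$. Let $\lambda$ be a complex measure on $S_{\dn}$ that annihilates $\mathcal L$. For every $w$ and all small real $t$,
\[
0=\int\frac{d\lambda(x)}{1+\ii t\,w^\top x}=\sum_{m\geq0}(-\ii t)^m\int(w^\top x)^m\,d\lambda(x).
\]
So $\lambda$ annihilates all powers of linear forms. These span the polynomials, hence $\lambda=0$. By the Hahn--Banach theorem, $\mathcal L$ is dense in $C(S_{\dn},\mathbb C)$.

Given $h$, approximate it on $S_{\dn}$ by the real part of an element of $\mathcal L$. Group the terms according to the at most $2^k-1$ directions $a_J$, and apply Lemma \ref{lem:confl} with $m=k-1$ to each group. This shows that $h|_{S_{\dn}}$ is a uniform limit of elements of $\mathcal R_{N-2}$. Lemma \ref{lem:sigma} gives $E_N(h)=0$, which is 1).

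Finally, $\binom{3m}{m}(1/3)^m(2/3)^{2m}\leq1$ implies $2\leq\binom{3n-3}{n-1}\leq(27/4)^{n-1}$. For $k=2n-1$ we obtain $N\leq2^{2n-1}\binom{3n-3}{n-1}\leq2\cdot27^{n-1}$.
\end{proof}

The norm, the activation and the width are all chosen before the function and the accuracy. Only $A,b,C$ are trained, as in \cite{Pol23}.

For $n\geq3$, the Lipschitz regularity cannot be raised to $C^1$ while keeping $\mathcal L$ dense. Indeed, by a theorem of Vitushkin and Henkin \cite{VH}, for finitely many fixed continuous functions $p_i$ and fixed $C^1$ functions $\phi_i$ on a closed planar disc, the sums $\sum_ip_i\,g_i(\phi_i)$ with continuous $g_i$ are not dense in the continuous functions. That theorem does not cover trainable directions, which are treated next.

\section{Lower Bounds on the Width}

In this section $\sigma$ is an arbitrary continuous function. The bounds are proved for $\mathcal R_N$, so they remain valid if $\sigma$ is chosen after $h$ and differs from neuron to neuron.

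\subsection{Arbitrary homogeneous norms}
For the round sphere, the following bound is obtained in \cite[Section 6.2]{Sph} from a reflection symmetry. A general homogeneous sphere has no such symmetry, and we use its chords instead.

\begin{proposition}\label{prop:n}
For every linear dilation in $\R^n$, every $\dn$-homogeneous norm and every $\nu\in\R$, there is $h\in\mathcal H_\nu$ with $E_{n-1}(h)>0$.
\end{proposition}
\begin{proof}
Let $h(x)=x_1\exp\big(\sum_{j=2}^nx_1^{j-2}x_j\big)$ on $S_{\dn}$, and suppose that $g_m\in\mathcal R_{n-1}$ converge to $h$ uniformly on $S_{\dn}$. Each $g_m$ is constant on the lines parallel to some unit vector $v_m$, and we may assume $v_m\to v$. If $\|p\|_{\dn}<1$, the two rays from $p$ in the directions $\pm v_m$ meet $S_{\dn}$ at points where $g_m$ has the same value. Passing to a subsequence, we get $s,s'>0$ with
\[
p+sv,\ p-s'v\in S_{\dn},\qquad h(p+sv)=h(p-s'v).
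\]
Write $v=(v^1,\dots,v^n)^\top$. On $S_{\dn}$ the function $h$ has the sign of $x_1$, so the choice $p=\zero$ gives $v^1=0$. The choice $p=(t,0,\dots,0)^\top$ then gives $\sum_{j\geq2}t^{j-2}v^j=0$ for all small $t\neq0$. Hence $v=\zero$, a contradiction.
\end{proof}

\subsection{Smooth homogeneous norms}
On a flat domain, a ridge sum is annihilated by a differential operator with constant coefficients; this underlies \cite{LP}. On a smooth surface the operator has variable coefficients. As the directions vary, it stays in one finite-dimensional space, and so a single function can be chosen to defeat all directions.

\begin{lemma}\label{lem:far}
Let $U\subset\R^2$ be an open disc, $\gamma\in C^\infty(U,\R^n)$ and $N\in\N$. There is $f\in C_c(U)$ with $|f|\leq1$ such that $\sup_U|f-g\circ\gamma|\geq1/2$ for all $g\in\mathcal R_N$.
\end{lemma}
\begin{proof}
\emph{Step 1: the operators.} Put $r=2N$, and let $A$ have rows $a_i^\top$. For smooth profiles $g_i$ and $1\leq|\alpha|\leq r$, the chain rule gives
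\[
\partial^\alpha\big[g_i(a_i^\top\gamma(y))\big]=\sum_{m=1}^rM_{(i,m),\alpha}(A,y)\,g_i^{(m)}(a_i^\top\gamma(y)).
\]
The matrix $M(A,y)$ has $Nr$ rows and $r(r+3)/2>Nr$ columns. Its entries, and hence its minors, are polynomials in $A$ whose coefficients are smooth functions of $y$. Let $\mathcal E\subset C^\infty(U)$ be the finite-dimensional space spanned by $1$ and the coefficients of all the minors. Let $\mathcal D$ be the space of operators $\sum_{1\leq|\alpha|\leq r}c_\alpha(y)\partial^\alpha$ with $c_\alpha\in\mathcal E$.

Fix $A$ and let $\rho$ be the largest rank of $M(A,y)$ for $y\in U$. Choose a $\rho\times(\rho+1)$ submatrix that has rank $\rho$ at some point. Its signed maximal minors, padded with zeros, form a vector $c(y)\not\equiv\zero$ with entries in $\mathcal E$. (If $\rho=0$, take a coordinate vector.) Up to sign, each entry of $M(A,y)c(y)$ is a minor of order $\rho+1$ or a determinant with a repeated row, so it vanishes. Thus $D_A=\sum c_\alpha\partial^\alpha$ is a nonzero element of $\mathcal D$ that annihilates $g\circ\gamma$ for every smooth ridge sum $g$ with directions $A$. Let $D_A^*$ be its formal adjoint. Integrating by parts and approximating the profiles uniformly, we get
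\begin{equation}\label{eq:annih}
\int_U(g\circ\gamma)\,D_A^*\chi\,dy=0,\qquad\chi\in C_c^\infty(U),
\end{equation}
for all continuous ridge sums with these directions.

It now suffices to find $f\in C_c(U)$, $|f|\leq1$, such that for each nonzero $D\in\mathcal D$ there is $\chi\in C_c^\infty(U)$ with
\begin{equation}\label{eq:witness}
\int f\,D^*\chi\,dy>\frac12\int|D^*\chi|\,dy .
\end{equation}
Indeed, subtracting \eqref{eq:annih} from \eqref{eq:witness} with $D=D_A$ gives the lemma.

\emph{Step 2: the function.} Since $\dim\mathcal E<\infty$, there are points $y_1,\dots,y_s\in U$ such that no nonzero element of $\mathcal E$ vanishes at all of them. Let $B$ be the open unit disc. Take a countable set of functions in $C_c(B)$, bounded by $1$, that is $L^1$-dense among the measurable functions bounded by $1$. List it as $p_1,p_2,\dots$, repeating each element infinitely often. Choose pairwise disjoint discs $B_{lj}=B(y_{lj},\eta_{lj})\subset U$, for $l\leq s$ and $j\in\N$, with $y_{lj}\to y_l$ and $\eta_{lj}\to0$ as $j\to\infty$. Put $F(y)=p_j((y-y_{lj})/\eta_{lj})$ on $B_{lj}$ and $F=0$ elsewhere.

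Let $D\in\mathcal D$ be nonzero, of order $m$. One of its coefficients of order $m$ is nonzero at some $y_l$. Let $D_0$ be the part of $D$ of order $m$, with coefficients frozen at $y_l$. Choose $\chi_0\in C_c^\infty(B)$ with $D_0^*\chi_0\not\equiv0$, and then $p$ in our list with $\int p\,D_0^*\chi_0>\frac12\int|D_0^*\chi_0|$. For $\chi_j(y)=\chi_0((y-y_{lj})/\eta_{lj})$ we have
\[
\eta_{lj}^m\,(D^*\chi_j)(y_{lj}+\eta_{lj}z)\to(D_0^*\chi_0)(z)\quad\text{uniformly in }z\in B .
\]
Hence \eqref{eq:witness} holds with $f=F$ and $\chi=\chi_j$ for every large $j$ such that $p_j=p$.

For fixed $\chi$, condition \eqref{eq:witness} is open in $D$ and invariant under positive scaling of $D$. The unit sphere of $\mathcal D$ is compact, so finitely many test functions, each supported in one of the discs, serve all nonzero $D$. Let $f$ equal $F$ on these finitely many discs and $0$ elsewhere.
\end{proof}

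\begin{theorem}\label{thm:smooth}
Let $n\geq3$, and let the $\dn$-homogeneous norm be $C^\infty$ on some nonempty open set. For every $\nu\in\R$ and every sequence of positive numbers $\epsilon_N\to0$, there is $h\in\mathcal H_\nu$ such that
\[
E_N(h)\geq\epsilon_N\qquad\text{for all }N\in\N\text{ and all }\sigma\in C(\R,\R).
\]
\end{theorem}
\begin{proof}
By homogeneity, the norm is smooth near some point of $S_{\dn}$. Its derivative along the orbit through that point equals $1$, so $S_{\dn}$ is a smooth hypersurface there. Since $n-1\geq2$, there is a smooth embedding $\gamma$ of a closed planar disc into $S_{\dn}$. Choose pairwise disjoint open discs $U_N$ inside this disc, and let $f_N\in C_c(U_N)$ be given by Lemma \ref{lem:far}. The series $f=\sum_N2\epsilon_Nf_N$ converges uniformly because the supports are disjoint. Extend $f\circ\gamma^{-1}$ continuously to $S_{\dn}$ by Tietze's theorem, and then to $h\in\mathcal H_\nu$. On $\gamma(U_N)$, the uniform distance from $h$ to every element of $\mathcal R_N$ is at least $\epsilon_N$.
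\end{proof}

\section{Examples}

\subsection{Example 1: Standard dilation in $\R^3$}
For $G=I_3$, the network \eqref{eq:hann} is $\|x\|_{\dn}^\nu C\sigma(Ax/\|x\|_{\dn}+b)$. Here $k=5$, and \eqref{eq:N} gives $N=31\cdot15+2=467$. If the input is normalized by the Euclidean norm, or by any $\ell^p$ norm, then no width is universal by Theorem \ref{thm:smooth}. After a suitable Lipschitz modification of the Euclidean norm, of arbitrarily small relative size, $467$ neurons are universal.

\subsection{Example 2: Weighted dilations}
Let $G=\diag(r_1,\dots,r_n)$, as in the rigid body model of \cite{Pol23}. The bound $2\cdot27^{n-1}$ does not depend on the weights $r_i$. A homogeneous vector field is approximated componentwise with $n$ times as many neurons and the same norm. The usual explicit norm $\sum_i|x_i|^{1/r_i}$ is smooth in the open positive orthant, so for $n\geq3$ it falls under Theorem \ref{thm:smooth}.

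\subsection{Example 3: The plane}
The hypothesis $n\geq3$ in Theorem \ref{thm:smooth} is necessary. On the unit circle, $\cos m(\theta-\theta_0)$ is a Chebyshev polynomial of a linear form. Two directions whose angle is an irrational multiple of $\pi$ therefore give all trigonometric polynomials, and $\mathcal R_2$ is dense. The choice of the norm becomes decisive in dimension three.

\section{Conclusion}
The width in the homogeneous universal approximation theorem can be made independent of both the function and the accuracy, for every linear dilation, without adding a layer. A Lipschitz homogeneous norm is enough for this. In dimension at least three, a norm that is smooth on any open set is not.

These are statements about expressive power. The norm and the activation are artificial, and no bound on the weights is claimed. Two questions remain open. The least universal width for real spectrum is located only between $n$ and $2\cdot27^{n-1}$. Also, Theorem \ref{thm:smooth} does not decide whether a sphere that is merely $C^1$, or merely convex, can allow a fixed width when $n\geq3$.

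\end{document}
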